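# Minimax estimation in a transformed mixture model for sparse non-Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-Gaussian curves can be clustered by modeling an unknown increasing transformation of the data as a mixture of Gaussian processes. For $n$ curves with $K$ eigenfunctions of smoothness $r$, Zhong, Lin and Li (2021) obtained the rate $K^{1/2}n^{-r/(2r+1)}$ for the cluster means and covariances, and consistency for the transformation. We sharpen both conclusions when every curve is observed at a fixed number $m$ of independent random times. We assume that the $C$ clusters are distinct, with weights bounded below. We also assume a known Hölder bound, of order $r\ge2$, on the means and the eigenvalue-weighted eigenfunctions. If $m\ge 2\lfloor\log_2C\rfloor+2$, a rank-based procedure selects $C$ consistently and attains the rate $n^{-r/(2r+1)}$ for every $K\le\infty$, without knowing $r$. It also estimates the transformation at the rate $n^{-1/2}$ on compact sets. Both rates are minimax. For smaller $m$ the model is not identifiable. The procedure uses an exhaustive search and is not computationally efficient.

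**KEYWORDS**

clustering analysis, identifiability, minimax rate, nonparametric transformation model, sparse functional data

## 1 | INTRODUCTION

Longitudinal studies often record each subject on a few irregular occasions, and the recorded values are frequently skewed. To find subgroups in such data, one must learn the clusters together with the scale on which they are Gaussian. This paper asks how accurately this can be done, and how many observations per subject it takes.

Gaussian mixtures for curves were studied by James and Sugar (2003) and Huang *et al.* (2014). Zhong, Lin and Li (2021), henceforth ZLL, added an unknown transformation and an unknown number of clusters, which gives the semiparametric mixed normal transformation (SMINT) model. Jiang *et al.* (2022) brought covariates into a model of this type. The closest result to ours is Theorem 2 of ZLL. With $O(n^e)$ eigenfunctions and $n^{\upsilon}$ knots, it bounds the error in the weights, means and covariances by
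$$O_p\big\{n^{-\min((1-\upsilon-e)/2,\ r\upsilon-e/2)}\big\},$$
which is $O_p\{n^{e/2}n^{-r/(2r+1)}\}$ at the best $\upsilon$. For the transformation it gives uniform consistency on an interval, without a rate.

More is known for a single population without a transformation. Cai and Yuan (2010, 2011) and Gupta and Sriperumbudur (2026) studied optimal rates for means and covariances. Yan and Yao (2026) showed that covariances in general bivariate classes have a slower, two-dimensional rate. For vector data with unknown transformations, Zhang *et al.* (2026) analyzed a suitably initialized EM-type algorithm, with a common latent covariance and a known number of clusters.

These results leave a basic difficulty untouched. Two clusters may cross, or agree on a whole interval, so the mixture seen at one subject's observation times can be degenerate. A good fit to the distribution of the data therefore need not give good estimates of the clusters.

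We resolve this difficulty for a fixed number $m$ of random observation times, under the smoothness and separation conditions of Section 4. When $m\ge2\lfloor\log_2C\rfloor+2$, we remove the factor $n^{e/2}$, allow infinitely many eigenfunctions, adapt to $r$, and obtain the rate $n^{-1/2}$ for the transformation. We also show that neither the two rates nor the bound on $m$ can be improved. The main step is an inequality bounding the parameter error by a constant times the error in the distribution of the ranks (Proposition 1).

Several ideas in the proofs come from elsewhere. We isolate one cluster by the halving argument used in population recovery (Wigderson and Yehudayoff, 2016). Logarithmic identifiability bounds and parity examples are known for mixtures of subcubes (Chen and Moitra, 2019). Belkin and Sinha (2010) recovered Gaussian mixtures from projections on order $C^2$ coordinates. We remove unwanted components with the differential operators of Liu and Moitra (2021), and we penalize by complexity as in Barron (1991).

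Section 2 describes the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Supporting Information at the end of the paper.

## 2 | SEMIPARAMETRIC MIXED NORMAL TRANSFORMATION MODEL

Subjects $i=1,\dots,n$ are independent, and each belongs to cluster $g\in\{1,\dots,C\}$ with probability $\pi_g$. A subject in cluster $g$, observed at times $T_i=(T_{i1},\dots,T_{im})\in[0,1]^m$, satisfies
$$H(Y_{ij})=\mu_g(T_{ij})+\sum_{k=1}^{K_g}\xi_{ik}\phi_{gk}(T_{ij})+\varepsilon_{ij}.\tag{2.1}$$
Here $H$ is increasing, the $\phi_{gk}$ are orthonormal, and $K_g\le\infty$. The variables $\xi_{ik}\sim N(0,\lambda_{gk})$ and $\varepsilon_{ij}\sim N(0,\sigma_g^2)$ are independent. Put
$$\Gamma_g(s,t)=\sum_k\lambda_{gk}\phi_{gk}(s)\phi_{gk}(t),\qquad v_g(t)=\Gamma_g(t,t)+\sigma_g^2 .$$
The covariance function of ZLL equals $v_g$ on the diagonal and $\Gamma_g$ elsewhere.

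Write $\vartheta_g=(\mu_g,v_g,\Gamma_g)$ and $\Theta=(\pi_g,\vartheta_g)_{g\le C}$, and define
$$\|\vartheta_g\|^2=\|\mu_g\|_2^2+\|v_g\|_2^2+\|\Gamma_g\|_2^2,\qquad\|\Theta\|^2=\sum_g(\pi_g^2+\|\vartheta_g\|^2).$$
Let $\|\Theta\|_\infty$ be the largest supremum norm of an entry of $\Theta$. Our loss $d(\Theta,\Theta')$ is the minimum of $\|\Theta-\Theta'\|$ over relabelings, and is infinite if the numbers of clusters differ. It dominates the loss of ZLL, which omits $v_g$.

Let $P$ be the law of $T_{ij}$. To fix location and scale, we require $H(Y_{ij})$ to have mean zero and variance one. This means $N(\Theta)=0$, where
$$N(\Theta)=\Big(\int\sum_g\pi_g\mu_g\,dP,\ \ \int\sum_g\pi_g(\mu_g^2+v_g)\,dP-1\Big).$$

For $t\in[0,1]^m$, let $p_g(z\mid t)$ be the normal density with means $\mu_g(t_j)$, variances $v_g(t_j)$ and covariances $\Gamma_g(t_j,t_l)$, $j\ne l$. Let $G_\Theta(z\mid t)$ be the distribution function of $\sum_g\pi_gp_g(\cdot\mid t)$.

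## 3 | ESTIMATION

Let $r_*=\lceil r\rceil-1$, and define the Hölder norm
$$|f|_r=\max\Big\{\|f\|_\infty,\dots,\|f^{(r_*)}\|_\infty,\ \sup_{s\ne t}\frac{|f^{(r_*)}(s)-f^{(r_*)}(t)|}{|s-t|^{r-r_*}}\Big\}.$$
Fix $L\ge2$. Let $\mathcal V_r$ be the uniform closure of the set of triples $(\mu,v,\Gamma)$ such that
$$|\mu|_r\le L,\qquad\Gamma=\sum_kf_k\otimes f_k,\qquad\sum_k|f_k|_r^2\le L^2,$$
and $v(t)=\Gamma(t,t)+\sigma^2$ with $L^{-1}\le\sigma^2\le L$. Let $\mathcal K(C,r)$ consist of all $\Theta$ with $\pi$ in the closed simplex and every $\vartheta_g\in\mathcal V_r$. This set is convex, is compact in $\|\cdot\|_\infty$, and shrinks as $r$ grows.

Divide the subjects into three groups, of sizes $n_1,n_2,n_3\ge\lfloor n/3\rfloor$.

### 3.1 | Penalized distribution fitting

Let $F$ be the distribution function of $Y_{i1}$, and set
$$\bar G_\Theta(z)=\int\sum_g\pi_g\Phi\Big\{\frac{z-\mu_g(s)}{v_g(s)^{1/2}}\Big\}dP(s),\qquad q_\Theta=\bar G_\Theta^{-1}.$$
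Then $H=q_\Theta\circ F$, which is the population form of estimating equation (3.20) in ZLL. We use this identity to eliminate $H$.

With $\mathcal U=[1/4,3/4]^m$ and $q_\Theta$ applied coordinatewise, define
$$f_\Theta(t)=\big([G_\Theta\{q_\Theta(u)\mid t\}]_{u\in\mathcal U},\ N(\Theta)\big)\in L^2(\mathcal U)\oplus\mathbb R^2 .$$
Write $|\cdot|$ for the norm of this space, and put $\|f\|_P^2=E|f(T_1)|^2$.

From the first group, compute the empirical distributions $\widehat F$ of the $Y_{i1}$ and $\widehat P$ of the $T_{i1}$. Replacing $P$ by $\widehat P$ gives $\widehat q_\Theta$ and $\widehat f_\Theta$. For a subject in the other two groups, let
$$R_i=\big([\mathbf 1\{Y_{ij}\le\widehat F^{-1}(u_j)\text{ for all }j\}]_{u\in\mathcal U},\ 0\big).$$

For $j=0,\dots,n$, put $r_j=2+j/\log n$. Let $\mathcal S_{Cj}$ be a smallest subset of $\mathcal K(C,r_j)$ that covers it in $\|\cdot\|$ to within $n^{-r_j/(2r_j+1)}$. Set $\bar C=2^{\lfloor m/2\rfloor}-1$. We obtain $(\widehat C,\widehat\Theta)$ by minimizing
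$$\frac1{n_2}\sum_{i\in\text{group }2}|R_i-\widehat f_\Theta(T_i)|^2+\frac{6\log|\mathcal S_{Cj}|}{n_2}+\tau_nC\tag{3.1}$$
over $C\le\bar C$, $j\le n$ and $\Theta\in\mathcal S_{Cj}$.

### 3.2 | Estimation of the transformation function

We improve the plug-in estimator $\widehat q_{\widehat\Theta}\circ\widehat F$ by one undersmoothed Gauss–Newton step.

Let $\mathbb H$ be the Hilbert space of directions $h=(\dot\pi_g,\dot\mu_g,\dot v_g,\dot\Gamma_g)_g$ with $\|h\|<\infty$, $\sum_g\dot\pi_g=0$ and each $\dot\Gamma_g$ symmetric. Put $J=\lceil n^{1/3}\rceil$. In the subspace $\mathbb H_n$, the functions $\dot\mu_g$ and $\dot v_g$ are linear splines on $J$ equal cells, and $\dot\Gamma_g$ is a tensor-product spline on the same cells.

Let $\widehat D$ and $\widehat\Lambda$ be the derivatives of $\widehat f_\Theta$ and $\widehat q_\Theta$ at $\widehat\Theta$. Solve the linear least squares problem
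$$\widetilde h=\arg\min_{h\in\mathbb H_n}\sum_{i\in\text{group }3}|R_i-\widehat f_{\widehat\Theta}(T_i)-\widehat Dh(T_i)|^2.\tag{3.2}$$
For $0<\widehat F(y)<1$, define
$$\widetilde H(y)=(\widehat q_{\widehat\Theta}+\widehat\Lambda\widetilde h)\{\widehat F(y)\}.$$
Let $\widetilde\pi$ be the weight vector of $\widehat\Theta+\widetilde h$.

### 3.3 | Selection of hyper-parameters

We take any $\tau_n$ with $\tau_n\to0$ and $n^{4/5}\tau_n\to\infty$, for example $\tau_n=n^{-1/2}$. Criterion (3.1) chooses the smoothness, and the eigenfunction expansion is never truncated. The bound $L$ must be supplied.

## 4 | LARGE SAMPLE PROPERTIES

A subscript $0$ marks true values. We use the following conditions.

**(A1)** The number $m\ge2$ is fixed. The $T_{ij}$ are i.i.d. with a density bounded away from zero and infinity, and are independent of the labels, scores and errors.

**(A2)** $H_0$ is an increasing bijection from an open interval onto $\mathbb R$.

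**(A3)** For some $r\ge2$ and every $g$, we have $|\mu_{g0}|_r\le L$, $\sum_k\lambda_{gk0}|\phi_{gk0}|_r^2\le L^2$ and $L^{-1}\le\sigma_{g0}^2\le L$.

**(A4)** $N(\Theta_0)=0$. For some $\delta>0$, we have $\pi_{g0}\ge\delta$ and $\|\vartheta_{g0}-\vartheta_{g'0}\|\ge\delta$ whenever $g\ne g'$.

**(A5)** $m\ge2\lfloor\log_2C_0\rfloor+2$, or equivalently $C_0\le\bar C$.

Condition (A1) is the usual sparse random design, and $P$ need not be known. Condition (A2) asks for no derivative of $H_0$, and we impose no tail condition on the data.

The smoothness bounds in (A3) follow, for some $L$, from Conditions (C2) and (C6) of ZLL when all eigenfunctions share one Hölder constant. By compactness, a shared constant allows only boundedly many orthonormal functions. Condition (A3) lets $|\phi_{gk0}|_r$ grow with $k$, and so covers infinite rank.

Any fixed mixture of distinct clusters with positive weights meets the separation requirements of (A4) for some $\delta$. The clusters may differ only in covariance, and only on a small region. Condition (A5) has no counterpart in ZLL, and our first result shows that it cannot be relaxed.

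**Theorem 1.** *Assume (A1), and fix $C\ge1$.*

*(a) Let $m\ge2\lfloor\log_2C\rfloor+2$. Consider models with at most $C$ clusters, continuous $\mu_g$ and $\Gamma_g$, $\sigma_g^2>0$, $N(\Theta)=0$, and $H$ as in (A2). Among these, the law of one subject's data determines $H$ and the mixing measure $\sum_g\pi_g\delta_{\vartheta_g}$.*

*(b) Let $m<2\lfloor\log_2C\rfloor+2$, $r\ge2$ and $L\ge2$. There are two $C$-cluster models with $H(y)=y$ and different mixing measures under which the data have the same law. Both satisfy (A2)–(A4) for some $\delta>0$.*

Thus four observations per curve suffice for three clusters, and eight suffice for fifteen. Our main result shows that the optimal rates hold as soon as this threshold is reached.

**Theorem 2.** *Assume (A1)–(A5), and choose $\tau_n$ as in Section 3.3.*

*(a) There is a constant $c$ such that, for all large $n$,*
$$\Pr\big\{\widehat C=C_0,\ \ d(\widehat\Theta,\Theta_0)\le c\,n^{-r/(2r+1)}\big\}\ge1-\exp\{-n^{1/(2r+1)}\}.$$

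*(b) For each $\eta\in(0,1/2)$, after relabeling,*
$$\sup_{y:\ \eta\le F(y)\le1-\eta}|\widetilde H(y)-H_0(y)|+\|\widetilde\pi-\pi_0\|=O_p(n^{-1/2}).$$

*For given $m,r,L,\delta$ and $P$, both statements hold uniformly over the models satisfying the conditions, whatever the values of $K_g\le\infty$.*

For example, when $r=2$ and $K_g\asymp n^{2/5}$, the bound of ZLL is $n^{-1/5}$, whereas part (a) gives $n^{-2/5}$. Part (b) strengthens their conclusion on $H$ even when the ranks $K_g$ are fixed.

**Theorem 3.** *Assume (A1) and (A5), and let $r\ge2$, $L\ge2$, $0<\delta\le1/(2C_0)$ and $\eta\in(0,1/2)$. There is $c_1>0$ such that, for all large $n$, any estimators $\check\Theta$ and $\check H$ satisfy*
$$\sup\Pr\{d(\check\Theta,\Theta_0)\ge c_1n^{-r/(2r+1)}\}\ge c_1,$$
$$\sup\Pr\Big\{\sup_{\eta\le F(y)\le1-\eta}|\check H(y)-H_0(y)|\ge c_1n^{-1/2}\Big\}\ge c_1.$$
*The outer suprema are over $C_0$-cluster models satisfying (A2)–(A4).*

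These lower bounds use standard constructions (Tsybakov, 2009), and they hold even if the labels are revealed. Hence unknown labels cost nothing in rate under (A1)–(A5).

## 5 | CONCLUSION

Under a sparse random design, we have found the exact number of observations per curve that identifies the SMINT model. Under (A1)–(A5), we have also found the minimax rates for the cluster structure and the transformation.

The results concern the estimators of Section 3. We claim nothing about the penalized EM algorithm of ZLL, and we do not revisit their asymptotic normality theorem. Minimizing (3.1) requires an exhaustive search, and we report no numerical study. A fast algorithm with the same guarantees, and rates for growing $m$, remain to be found.

## REFERENCES

Barron, A.R. (1991) Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer, 561–576.

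Belkin, M. and Sinha, K. (2010) Polynomial learning of distribution families. arXiv:1004.4864.

Cai, T. and Yuan, M. (2010) Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Cai, T. and Yuan, M. (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics*, 39, 2330–2355.

Chen, S. and Moitra, A. (2019) Beyond the low-degree algorithm: mixtures of subcubes and their applications. *Proceedings of STOC*. arXiv:1803.06521.

Gupta, N. and Sriperumbudur, B.K. (2026) Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Huang, M., Li, R., Wang, H. and Yao, W. (2014) Estimating mixture of Gaussian processes by kernel smoothing. *Journal of Business & Economic Statistics*, 32, 259–270.

James, G.M. and Sugar, C.A. (2003) Clustering for sparsely sampled functional data. *Journal of the American Statistical Association*, 98, 397–408.

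Jiang, J., Lin, H., Peng, H., Fan, G.-Z. and Li, Y. (2022) Cluster analysis with regression of non-Gaussian functional data on covariates. *Canadian Journal of Statistics*, 50.

Kolmogorov, A.N. and Tikhomirov, V.M. (1961) ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations*, 17, 277–364.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Springer.

Liu, A. and Moitra, A. (2021) Settling the robust learnability of mixtures of Gaussians. *Proceedings of STOC*. arXiv:2011.03622.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18, 1269–1283.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

Wigderson, A. and Yehudayoff, A. (2016) Population recovery and partial identification. *Machine Learning*, 102, 29–56.

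Yan, S. and Yao, F. (2026) Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhang, L., Wang, B., Wang, L., Zhou, W. and Zou, H. (2026) A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.

Zhong, Q., Lin, H. and Li, Y. (2021) Cluster non-Gaussian functional data. *Biometrics*, 77, 852–865.

## SUPPORTING INFORMATION

The letter $c$ denotes a positive finite constant, independent of $n$, whose value may change. We put $\nu=\lfloor m/2\rfloor$.

### S.1 | Lemmas on normal mixtures

**Lemma 1.** *Among $M$ distinct triples $\vartheta_g$, there is one whose normal law, at some list of at most $2\lfloor\log_2M\rfloor$ times, differs from the law of each of the others.*

*Proof.* If $M\ge2$, choose $(s,s')$ at which the vectors $(\mu_g(s),v_g(s),\Gamma_g(s,s'))$ are not all equal. Group the triples by the value of this vector and keep the smallest group, which has at most $M/2$ members. After at most $\lfloor\log_2M\rfloor$ such steps, one triple remains. Each discarded triple differs from it at the pair of times that caused the discard. ∎

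The next lemma separates one component from the rest, even if the rest merge with one another.

**Lemma 2.** *Let $B\subset\mathbb R^m$ be a bounded open box. Let $\mathcal E$ be a set of tuples $(p_1,\dots,p_M)$ of nondegenerate normal densities, compact in their parameters, with $p_1\ne p_l$ for all $l\ge2$. There is $c$ such that, for any tuple in $\mathcal E$, any polynomials $Q_l$ of degree at most two, and any smooth $W$,*
$$\partial_1\cdots\partial_mW=\sum_lQ_lp_l\ \text{ on }B\quad\Longrightarrow\quad|Q_1|\le c\|W\|_{L^2(B)}.$$
*Here $|Q_1|$ is the Euclidean norm of the coefficients.*

*Proof.* Suppose not. Then there is a sequence with $|Q_1|=1$ and $\|W\|_{L^2(B)}\to0$, along which the tuple and $Q_1$ converge. For each $l\ge2$, choose a coordinate $j=j(l)$ such that $\partial_j\log(p_1/p_l)\not\equiv0$ for the limiting tuple.

For each tuple in the sequence, and for the limit, define $\mathcal L_l=\partial_j-\partial_j\log p_l$. Then
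$$\mathcal L_l(Qp_k)=\{\partial_jQ+Q\,\partial_j\log(p_k/p_l)\}p_k .\tag{S1}$$
Thus $\mathcal L_l$ raises the degree of $Q$ by at most one, and lowers it when $k=l$.

Put $d_l=3\cdot2^{l-2}$ and $\mathcal L=\mathcal L_M^{d_M}\cdots\mathcal L_2^{d_2}$. Just before $\mathcal L_l^{d_l}$ is applied, the coefficient of $p_l$ has degree at most $2+d_2+\dots+d_{l-1}=d_l-1$. Hence $\mathcal L$ annihilates $Q_lp_l$ for every $l\ge2$. For $\chi\in C_c^\infty(B)$, integration by parts gives
$$\int\chi\,\mathcal L(Q_1p_1)=\int W\,(\mathcal L\partial_1\cdots\partial_m)^*\chi\to0,$$
because the polynomial coefficients of $\mathcal L$ converge. So $\mathcal L(Q_1p_1)=0$ on $B$ in the limit.

On the other hand, for the limiting tuple and $k=1$, the second term in the braces of (S1) has larger degree than the first whenever $Q\ne0$. Each $\mathcal L_l$ therefore sends a nonzero polynomial multiple of $p_1$ to another such multiple. This contradicts $|Q_1|=1$. ∎

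Call a finite bivariate normal mixture $p(x,y)=\sum_gw_gp_g(x,y)$ *regular* if, after equal components are merged and zero weights are dropped, the conditional kernels of $x$ given $y$ are pairwise different.

**Lemma 3.** *(a) Let $p$ be regular. Apart from finitely many exceptions, every point of $\mathbb R$ lies in an open interval $I$ on which one component dominates. This component has the form*
$$w_*p_*(x,y)=\exp\{-\alpha x^2+(\beta y+\gamma)x+\kappa(y)\},$$
*where $\kappa$ is a quadratic with negative leading coefficient. Every other component satisfies $p_g/p_*\le e^{-x/c}$ for $y\in I$ and large positive $x$.*

*(b) For a model with continuous $\mu_g$, $\Gamma_g$ and $\sigma_g^2>0$, the two-time mixture is regular at every $(s,s)$. It is also regular at every $(s,s')$ in some nonempty open set.*

*Proof.* (a) Every component has the displayed form, and regularity says that the triples $(\alpha_g,\beta_g,\gamma_g)$ are distinct. Among the components with smallest $\alpha_g$, the functions $\beta_gy+\gamma_g$ are distinct. They have a unique maximizer except at finitely many $y$, and this maximizer dominates.

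(b) At $(s,s)$, the conditional law in cluster $g$ is
$$N\{(1-\rho)\mu_g(s)+\rho y,\ (1-\rho^2)v_g(s)\},\qquad\rho=\Gamma_g(s,s)/v_g(s)\in[0,1).$$
This kernel determines $\rho$, $v_g(s)$ and $\mu_g(s)$, which proves the first claim.

For the second, shrink an open interval once for each pair of clusters. This gives an interval $O$ on which, for each pair, the functions $(\mu_g,v_g)$ agree either everywhere or nowhere. Fix $s_0\in O$. Pairs that agree nowhere have different kernels at $(s_0,s_0)$, and by continuity also nearby. Pairs that agree everywhere have equal margins on $O$, so equal kernels force equal bivariate laws. ∎

### S.2 | Proof of Theorem 1

(a) Suppose that $(\Theta,H)$ and $(\Theta',H')$ give the same law, and put $\psi=H'\circ H^{-1}$. By continuity in $t$,
$$G_\Theta(z\mid t)=G_{\Theta'}\{\psi(z)\mid t\}\quad\text{for all }z\text{ and }t.$$
The univariate margins show that $\psi$ is real analytic with $\psi'>0$. The two-time densities at $(s,s)$ satisfy
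$$p(x,y)=\widetilde p\{\psi(x),\psi(y)\}\psi'(x)\psi'(y).$$

By Lemma 3, there is an interval $I$ such that $p$ has a dominant component on $I$, and $\widetilde p$ has one on $\psi(I)$. Take logarithms, and subtract the identities at two distinct points $y,y'\in I$. As $x\to\infty$,
$$\beta x(y-y')-\widetilde\beta\psi(x)\{\psi(y)-\psi(y')\}+S(y)-S(y')\to0,$$
where $S=\kappa-\widetilde\kappa\circ\psi-\log\psi'$. Since $\psi(x)\to\infty$, the coefficients $\beta$ and $\widetilde\beta$ are both zero or both nonzero.

If both are nonzero, then
$$\frac{\psi(x)}x\to\frac{\beta(y-y')}{\widetilde\beta\{\psi(y)-\psi(y')\}}.$$
The left side does not involve $y$ or $y'$, so $\psi$ is affine on $I$, and hence on $\mathbb R$. If both are zero, then $S$ is constant on $I$, and hence on $\mathbb R$. In that case the increasing map $\psi$ carries one normal law to another, so it is again affine. The normalization now forces $\psi(z)=z$.

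The difference of the two mixing measures has $M\le2C<2^{\nu+1}$ atoms of nonzero mass. If $M\ge1$, Lemma 1 isolates one of them at $2\nu\le m$ times. Lemma 2, with $W=0$ and constant $Q_l$, shows that its mass is zero. This contradiction gives $M=0$.

(b) Here $C\ge2^\nu$. Take nonzero smooth functions $b_l,b_l^*$, $l=0,\dots,\nu$, with pairwise disjoint supports and small amplitudes. For $\omega\in\{-1,1\}^{\nu+1}$, set
$$\mu_\omega=0,\qquad\Gamma_\omega=\sum_l(b_l+\omega_lb_l^*)\otimes(b_l+\omega_lb_l^*).$$
The diagonal of $\Gamma_\omega$ does not depend on $\omega$. Choose a common $\sigma^2$ so that $\int v\,dP=1$.

Any $m\le2\nu+1$ times miss the support of $b_l$ or of $b_l^*$ for some $l$. Changing the sign of that $\omega_l$ leaves the normal law at those times unchanged. Hence the uniform mixture over the $2^\nu$ vectors with $\prod_l\omega_l=1$ has the same law as the uniform mixture over those with $\prod_l\omega_l=-1$.

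If $C>2^\nu$, add the same $C-2^\nu$ further clusters to both mixtures, and give all clusters weight $1/C$. For the new clusters take mean zero, distinct small positive constants as $\Gamma$, and $v\equiv1$. Conditions (A2)–(A4) then hold for some $\delta>0$. ∎

### S.3 | An inverse inequality

On $\mathcal K(C,2)$, all component functions are uniformly bounded and uniformly Lipschitz. The covariance matrices of the $p_g(\cdot\mid t)$ have eigenvalues in $[L^{-1},L+mL^2]$.

For $h\in\mathbb H$, let $h_g$ be its $g$th block. Let $h_g(t)$ be the vector listing $\dot\pi_g$, $\dot\mu_g(t_j)$, $\dot v_g(t_j)$ and $\dot\Gamma_g(t_j,t_l)$, $j<l$. The derivative of $\pi_gp_g(z\mid t)$ in direction $h$ is $Q_g(z\mid t)p_g(z\mid t)$. Here $Q_g$ is a polynomial in $z$ of degree at most two, depending linearly on $h_g(t)$. Put
$$A_gh(z\mid t)=\int_{w\le z}Q_g(w\mid t)p_g(w\mid t)\,dw,\qquad Ah=\sum_gA_gh,$$
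and let $A^1h(z\mid s)$ be the same expression for a single time $s$.

By implicit differentiation, the derivatives of $q_\Theta$ and $f_\Theta$ are
$$\Lambda_\Theta h(u)=a_h\{q_\Theta(u)\},\qquad a_h(z)=-\frac{\int A^1h(z\mid s)\,dP(s)}{\bar G_\Theta'(z)},$$
$$D_\Theta h(t)=\Big(\Big[Ah(z\mid t)+\sum_ja_h(z_j)\partial_jG_\Theta(z\mid t)\Big]_{z=q_\Theta(u)},\ \dot N_\Theta h\Big).\tag{S2}$$
These expressions are linear in $h$. Their coefficients are smooth functions of $z$ and of the parameter values, which range over compact sets. Moreover, $\bar G_\Theta'$ is bounded below on bounded intervals, and $E|h_g(T_1)|^2\le c\|h_g\|^2$. Consequently, on $\mathcal K(C,2)$,
$$\|D_\Theta h\|_P\le c\|h\|,\qquad\|(D_\Theta-D_{\Theta'})h\|_P\le c\|\Theta-\Theta'\|_\infty\|h\|.\tag{S3}$$
Integrating along a segment gives
$$\begin{aligned}\|f_\Theta-f_{\Theta'}\|_P&\le c\|\Theta-\Theta'\|,\\ \|f_\Theta-f_{\Theta'}-D_{\Theta'}(\Theta-\Theta')\|_P&\le c\|\Theta-\Theta'\|_\infty\|\Theta-\Theta'\|.\end{aligned}\tag{S4}$$
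The same bounds hold for $q_\Theta$ and $\Lambda_\Theta$, in the supremum norm on any compact subinterval of $(0,1)$.

Let $\mathcal K_0$ be the compact subset of $\mathcal K(C_0,2)$ defined by (A4).

**Proposition 1.** *Assume (A1) and (A5). There is $c$ such that, for every $\Theta_0\in\mathcal K_0$:*

*(i) $\|h\|\le c\|D_{\Theta_0}h\|_P$ for all $h\in\mathbb H$;*

*(ii) $d(\Theta,\Theta_0)\le c\|f_\Theta-f_{\Theta_0}\|_P$ for all $\Theta\in\mathcal K(C_0,2)$;*

*(iii) $\|f_\Theta-f_{\Theta_0}\|_P\ge1/c$ for all $\Theta\in\mathcal K(C,2)$ with $C<C_0$.*

*Proof.* In Steps 1–3, fix $\Theta_0$ and allow constants to depend on it. Let $B$ be the interior of $q_{\Theta_0}(\mathcal U)$. Write $\|\cdot\|_B$ for the norm of $L^2(B\times[0,1]^m)$.

*Step 1: $\|h\|\le c\|Ah\|_B$.* Apply Lemma 1 repeatedly, removing the isolated cluster each time. This orders the clusters so that cluster $g$ differs from all later ones at some list of at most $2\lfloor\log_2C_0\rfloor\le m-2$ times.

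Fix $g$, and place its list among the coordinates $t_3,\dots,t_m$. By continuity, there is a closed box $U\subset[0,1]^{m-2}$ of positive volume such that
$$p_g(\cdot\mid t)\ne p_{g'}(\cdot\mid t)\quad\text{for all }g'>g\text{ and }t\in[0,1]^2\times U.$$
When $m=2$, we have $C_0=1$ and omit $U$. The point is that $t_1$ and $t_2$ remain unrestricted.

The moments of $Q_gp_g$ up to order two recover $h_g(t)$, and $\pi_{g0}\ge\delta$. Hence $|h_g(t)|\le c|Q_g(\cdot\mid t)|$. Lemma 2 now gives, for $t\in[0,1]^2\times U$,
$$|h_g(t)|^2\le c\int_B\Big\{\sum_{g'\ge g}A_{g'}h(z\mid t)\Big\}^2dz .$$
Integrate over these $t$. Because $(t_1,t_2)$ ranges over the whole square, the integral of the left side is at least $\mathrm{vol}(U)\|h_g\|^2$. Since $\|A_{g'}h\|_B\le c\|h_{g'}\|$, we get
$$\|h_g\|\le c\Big(\|Ah\|_B+\sum_{g'<g}\|h_{g'}\|\Big).$$
Induction on $g$ proves the claim.

*Step 2: $D_{\Theta_0}$ is injective.* Suppose that $D_{\Theta_0}h=0$, and write $a=a_h$. This function is real analytic on $\mathbb R$.

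We first bound its growth. Let $p(z\mid s)$ be the single-time mixture density. Its logarithm is Lipschitz in $s$, with constant $c(1+z^2)$. Therefore
$$\bar G_{\Theta_0}'(z)\ge\frac{\sup_sp(z\mid s)}{c(1+z^2)}.$$
Since $\sum_g\dot\pi_g=0$, the function $A^1h$ is also minus the corresponding integral over $(z,\infty)$. Use this form for $z>0$, and the original form for $z\le0$. The normal tail bound then gives
$$\Big|\int A^1h(z\mid s)\,dP(s)\Big|\le c(1+|z|)\|h\|\sup_sp(z\mid s).$$
Hence $|a(z)|\le c(1+|z|)^3\|h\|$.

For almost every $t$, the bracket in (S2) vanishes on $B$, and so on $\mathbb R^m$ by analyticity. By Lemma 3(b), we can choose such a $t$ for which the mixture $p(x,y)$ at $(t_1,t_2)$ is regular. Let $z_3,\dots,z_m\to\infty$. The terms containing $a(z_j)$, $j\ge3$, vanish because $a$ grows only polynomially. Differentiating in $x=z_1$ and $y=z_2$ gives
$$\partial_x\{a(x)p\}+\partial_y\{a(y)p\}+\sum_gQ_g(x,y)p_g(x,y)=0,$$
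with bivariate polynomials $Q_g$ of degree at most two.

Divide by $p$, and take $y$ in an interval $I$ from Lemma 3(a). The nondominant components contribute exponentially small terms. Thus, as $x\to\infty$,
$$a'(x)+a(x)(-2\alpha x+\beta y+\gamma)+a'(y)+a(y)\{\beta x+\kappa'(y)\}+Q(x,y)\to0,$$
where $Q$ has degree at most two. Let $\nabla$ denote any third-order difference in $y$ within $I$. It removes $Q$ and the terms containing $a(x)$ or $a'(x)$, leaving
$$\beta x\,\nabla a+\nabla(a'+a\kappa')\to0 .$$
This is affine in $x$, so both coefficients are zero. It follows that $a'+a\kappa'$ is a polynomial of degree at most two on $I$, and hence on $\mathbb R$.

As $\kappa'$ has degree one, this polynomial can be written as $\ell'+\ell\kappa'+c_0$, with $\ell$ affine and $c_0$ constant. Then $\{(a-\ell)e^\kappa\}'=c_0e^\kappa$. The function $(a-\ell)e^\kappa$ vanishes at both $\pm\infty$, so $c_0=0$ and $a=\ell$.

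Write $a(z)=a_0+a_1z$, and put
$$h^a=(0,\ a_0+a_1\mu_{g0},\ 2a_1v_{g0},\ 2a_1\Gamma_{g0})_g .$$
This is the direction in which the parameter moves under the change of variables $z\mapsto z+\epsilon a(z)$. Hence $Ah^a+\sum_ja(z_j)\partial_jG_{\Theta_0}=0$, and so $A(h-h^a)=0$. Step 1 gives $h=h^a$. Finally, $0=\dot N_{\Theta_0}h^a=(a_0,2a_1)$, so $h=0$.

*Step 3: (i) holds at $\Theta_0$.* Otherwise there are unit vectors $h^{(l)}$ with $\|D_{\Theta_0}h^{(l)}\|_P\to0$. The functions $a_{h^{(l)}}$ and their derivatives are uniformly bounded on bounded intervals. By the Arzelà–Ascoli theorem, they converge uniformly there along a subsequence.

The substitution $z=q_{\Theta_0}(u)$ has a Jacobian bounded above and below. So (S2) and (A1) show that $Ah^{(l)}$ converges in $\|\cdot\|_B$. By Step 1, $h^{(l)}$ is a Cauchy sequence. Its limit is a unit vector in the kernel of $D_{\Theta_0}$, contrary to Step 2.

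By (S3) and compactness, one constant serves for all $\Theta_0\in\mathcal K_0$. This proves (i).

*Step 4: (ii) and (iii).* Suppose that $f_\Theta=f_{\Theta_0}$, where $\Theta$ has $C\le C_0$ clusters. Then $N(\Theta)=0$, and by analyticity
$$G_\Theta\{q_\Theta(u)\mid t\}=G_{\Theta_0}\{q_{\Theta_0}(u)\mid t\}\quad\text{for all }u\in(0,1)^m .$$
Apply Theorem 1(a) with the transformations $q_\Theta$ and $q_{\Theta_0}$. It gives $C=C_0$, and $\Theta=\Theta_0$ after relabeling. Statement (iii) follows by compactness.

If (ii) failed, there would be pairs $(\Theta_l,\Theta_{0l})$ with
$$\|f_{\Theta_l}-f_{\Theta_{0l}}\|_P<d(\Theta_l,\Theta_{0l})/l.$$
Pass to uniformly convergent subsequences. The limits have the same $f$, so $\|\Theta_l-\Theta_{0l}\|_\infty\to0$ after relabeling. Then (i) and (S4) give $\|f_{\Theta_l}-f_{\Theta_{0l}}\|_P\ge\|\Theta_l-\Theta_{0l}\|/c$ for large $l$, a contradiction. ∎

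### S.4 | Size of the sieves

**Lemma 4.** *For $0<\epsilon\le1$ and $C\le\bar C$, the set $\mathcal K(C,r)$ has an $\epsilon$-net in $\|\cdot\|$, contained in the set, of log-cardinality at most $c\epsilon^{-1/r}$. The constant is uniform for $r$ in bounded subsets of $[2,\infty)$.*

*Proof.* The functions $\mu$ and $v$ lie in bounded Hölder balls, whose metric entropy is at most $c\epsilon^{-1/r}$ (Kolmogorov and Tikhomirov, 1961). The weights contribute $c\log(2/\epsilon)$. A cover of the product gives an internal net of twice the radius, so it remains to cover the kernels $\Gamma$.

Let $V_a$ be the space of piecewise polynomials of degree at most $r_*$ on $2^a$ equal cells, with $V_{-1}=\{0\}$. Let $\Pi_a$ project onto $V_a\ominus V_{a-1}$. Its rank is at most $c2^a$, and Taylor's formula gives $\|\Pi_af\|_2\le c2^{-ar}|f|_r$. So the block $\Gamma_{ab}=\Pi_a\Gamma\Pi_b$ has nuclear norm at most
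$$\sum_k\|\Pi_af_k\|_2\|\Pi_bf_k\|_2\le c2^{-(a+b)r}.$$
This bound passes to uniform limits.

Let $\mathcal A$ be an $\epsilon$-separated set of kernels from the class, all within $2\epsilon$ of a kernel $\Gamma^\circ$ in the class. With independent standard Gaussian matrices $Z_{ab}$, put
$$X(\Gamma)=\sum_{a\le b}\langle Z_{ab},\Gamma_{ab}-\Gamma^\circ_{ab}\rangle .$$
By symmetry of the kernels, increments of $X$ over $\mathcal A$ have standard deviation at least $\epsilon/\sqrt2$. Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) gives
$$\epsilon(\log|\mathcal A|)^{1/2}\le cE\max_{\mathcal A}X.$$

Write $\epsilon=2^{-\ell r}$ and $\zeta=1+1/(4r)$. The blocks with $b+\zeta a\le\ell$ have total dimension at most $c\sum_a2^{a+\ell-\zeta a}\le c2^\ell$. By the Cauchy–Schwarz inequality, they contribute at most $c\epsilon2^{\ell/2}$ to $E\max X$.

For the other blocks, use the duality of the nuclear and operator norms, together with $E\|Z_{ab}\|_{\rm op}\le c2^{b/2}$ for $a\le b$. Their contribution is at most
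$$c\sum_a2^{-ar}\sum_{b>\ell-\zeta a}2^{-b(r-1/2)}\le c2^{-\ell(r-1/2)}\sum_a2^{-a\{r-\zeta(r-1/2)\}}\le c\epsilon2^{\ell/2},$$
because $r-\zeta(r-1/2)>1/4$.

Hence $\log|\mathcal A|\le c2^\ell=c\epsilon^{-1/r}$. Refining a $2\epsilon$-net to an $\epsilon$-net therefore adds at most $c\epsilon^{-1/r}$ to its log-cardinality. Summing over dyadic radii completes the proof. ∎

### S.5 | Proof of Theorem 2

Put $\epsilon_n=n^{-r/(2r+1)}\le n^{-2/5}$, and define
$$\Delta_n=\|\widehat F-F\|_\infty+\sup_s|\widehat P[0,s]-P[0,s]|+1/n_1 .$$
Massart's (1990) inequality states that $\Pr(\|\widehat F-F\|_\infty>x)\le2e^{-2n_1x^2}$, and it also applies to $\widehat P$. So $\Delta_n=O_p(n^{-1/2})$, and $\Delta_n\le c\epsilon_n$ except with probability at most $4e^{-2n\epsilon_n^2}$. We work on this event and condition on the first group.

Integration by parts bounds $|\int\chi\,d(\widehat P-P)|$ by $\Delta_n$ times the total variation of $\chi$. The integrands defining $\bar G_\Theta$, $\bar G'_\Theta$ and $N(\Theta)$ are uniformly Lipschitz in time. Hence $|\widehat q_\Theta-q_\Theta|\le c\Delta_n$ on compact subintervals of $(0,1)$.

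Let $f^*(t)=E(R_i\mid T_i=t)$. It equals $f_{\Theta_0}(t)$ with each $u_j$ replaced by $F\{\widehat F^{-1}(u_j)\}$, which is within $\Delta_n$ of $u_j$. Therefore, uniformly in $t$, $C\le\bar C$ and $\Theta\in\mathcal K(C,2)$,
$$|\widehat f_\Theta(t)-f_\Theta(t)|+|f^*(t)-f_{\Theta_0}(t)|\le c\Delta_n.\tag{S5}$$

**Part (a).** Put $e_\Theta=\|\widehat f_\Theta-f^*\|_P^2$. Let $\bar e_\Theta$ be the average, over the second group, of
$$|R_i-\widehat f_\Theta(T_i)|^2-|R_i-f^*(T_i)|^2.$$
Each summand has mean $e_\Theta$. The two normalization coordinates contribute a nonrandom amount. The rest of the summand is bounded by one in absolute value and has second moment at most $4e_\Theta$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\bar e_\Theta-e_\Theta|\le(8e_\Theta x/n_2)^{1/2}+4x/(3n_2)\le e_\Theta/2+6x/n_2 .$$
Take $x=\log|\mathcal S_{Cj}|+2n\epsilon_n^2$ and apply a union bound. Except with probability at most $2(n+1)\bar Ce^{-2n\epsilon_n^2}$, we obtain
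$$|\bar e_\Theta-e_\Theta|\le\frac{e_\Theta}2+\frac{6\log|\mathcal S_{Cj}|}{n_2}+c\epsilon_n^2\quad\text{for all }C,\ j\text{ and }\Theta\in\mathcal S_{Cj}.\tag{S6}$$

For large $n$, choose $j$ with $r-1/\log n<r_j\le r$. Then $\Theta_0\in\mathcal K(C_0,r_j)$, and the radius of $\mathcal S_{C_0j}$ is at most $c\epsilon_n$. By (S4) and (S5), this net contains a point $\Theta^*$ with $e_{\Theta^*}\le c\epsilon_n^2$. Lemma 4 gives $\log|\mathcal S_{C_0j}|\le cn\epsilon_n^2$.

Compare (3.1) at $\widehat\Theta$ and at $\Theta^*$, using (S6). This yields
$$e_{\widehat\Theta}/2+\tau_n\widehat C\le c\epsilon_n^2+\tau_nC_0 .$$
Since $\epsilon_n^2=o(\tau_n)$, we have $\widehat C\le C_0$ for large $n$. Since $\tau_n\to0$, we also have $\|f_{\widehat\Theta}-f_{\Theta_0}\|_P\to0$ by (S5). Proposition 1(iii) then excludes $\widehat C<C_0$.

The penalties therefore cancel, and $e_{\widehat\Theta}\le c\epsilon_n^2$. Now (S5) and Proposition 1(ii) give $d(\widehat\Theta,\Theta_0)\le c\epsilon_n$. For large $n$, the exceptional probabilities sum to less than $e^{-n\epsilon_n^2}$, and $n\epsilon_n^2=n^{1/(2r+1)}$.

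**Part (b).** Condition on the first two groups. We work on the event in part (a), intersected with $\{\Delta_nJ\le n^{-1/12}\}$; its probability tends to one. Put $I_\eta=[\eta/2,1-\eta/2]$.

*Approximation.* Relabel so that $h_0=\Theta_0-\widehat\Theta$ satisfies $\|h_0\|\le cn^{-2/5}$. A bounded Lipschitz function $\chi$ on $[0,1]$ or $[0,1]^2$ obeys $\|\chi\|_\infty\le c\|\chi\|_2^{1/2}$. Indeed, $|\chi|\ge\|\chi\|_\infty/2$ within distance $\|\chi\|_\infty/c$ of a maximizer. Thus
$$\|h_0\|_\infty\le cn^{-1/5},\qquad\|h_0\|_\infty\|h_0\|\le cn^{-3/5}.\tag{S7}$$
The functions in $h_0$ have uniformly Lipschitz first derivatives in each variable. So the spline interpolant $h_n\in\mathbb H_n$, with the same weight entries as $h_0$, satisfies $\|h_n-h_0\|_\infty\le cJ^{-2}\le cn^{-2/3}$.

*The linearized design.* For $h\in\mathbb H_n$, we have $\|h\|_\infty\le cJ\|h\|$. Each univariate entry of $h$ also has total variation at most $cJ\|h\|$. Only univariate entries are integrated against $P$ in (S2). Replacing $P$ by $\widehat P$, and $q_{\widehat\Theta}$ by $\widehat q_{\widehat\Theta}$, therefore gives
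$$\|(\widehat D-D_{\widehat\Theta})h\|_P+\sup_{I_\eta}|(\widehat\Lambda-\Lambda_{\widehat\Theta})h|\le c\Delta_nJ\|h\|.\tag{S8}$$
The same estimates give
$$\sup_{I_\eta}\big(|\widehat\Lambda h|+|\partial_u\widehat\Lambda h|\big)\le c\|h\|,\qquad\sup_t|\widehat Dh(t)|\le cJ\|h\|.\tag{S9}$$
By Proposition 1(i), (S3), (S7) and (S8), we have $\|\widehat Dh\|_P\ge\|h\|/c$ on $\mathbb H_n$ for large $n$.

Let $\mathcal I=n_3^{-1}\sum_i\widehat D(T_i)^*\widehat D(T_i)$ be the Gram operator of (3.2). We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It concerns a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$, whose expectation has least eigenvalue at least $\mu$. The least eigenvalue of the sum is then below $\mu/2$ with probability at most $ke^{-\mu/(8b)}$.

Here $k\le cJ^2$, $b\le cJ^2$ and $\mu\ge n/c$, while $n/J^2\asymp n^{1/3}$. Hence $\|\mathcal I^{-1}\|\le c$ with probability tending to one, and we restrict attention to this event.

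*Bias and noise.* Write
$$R_i-\widehat f_{\widehat\Theta}(T_i)=\widehat Dh_n(T_i)+\varrho(T_i)+e_i,\qquad e_i=R_i-f^*(T_i).$$
The remainder is
$$\begin{aligned}\varrho={}&(f^*-f_{\Theta_0})+(f_{\widehat\Theta}-\widehat f_{\widehat\Theta})+(f_{\Theta_0}-f_{\widehat\Theta}-D_{\widehat\Theta}h_0)\\&+D_{\widehat\Theta}(h_0-h_n)+(D_{\widehat\Theta}-\widehat D)h_n .\end{aligned}$$
By (S3)–(S5), (S7) and (S8),
$$\|\varrho\|_P\le c\big(\Delta_n+n^{-3/5}+n^{-2/3}+\Delta_nJn^{-2/5}\big)=O_p(n^{-1/2}).$$

By linearity, $\widetilde h-h_n=w_1+w_2$, where $w_1$ and $w_2$ are the least squares solutions for the responses $\varrho(T_i)$ and $e_i$. Projection does not increase length, so Markov's inequality gives
$$\|w_1\|^2\le cn_3^{-1}\sum_i|\varrho(T_i)|^2=O_p(n^{-1}).$$

Given the times, the $e_i$ are independent and centered, with $|e_i|\le1$. The conditional covariance operator of $w_2$ is therefore at most $\mathcal I^{-1}/n_3$. Hence every linear functional of bounded norm, evaluated at $w_2$, has conditional second moment at most $c/n$.

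Apply this to the weight entries, and to $\widehat\Lambda w_2(u)$ and $\partial_u\widehat\Lambda w_2(u)$, using (S9). Since $\sup_{I_\eta}\chi^2\le c\int_{I_\eta}(\chi^2+\chi'^2)$ for smooth $\chi$, we conclude that
$$\|\widetilde\pi-\pi_0\|+\sup_{I_\eta}|\widehat\Lambda(\widetilde h-h_n)|=O_p(n^{-1/2}).\tag{S10}$$

*The transformation.* If $\eta\le F(y)\le1-\eta$, then $u=\widehat F(y)\in I_\eta$ for large $n$. Since $H_0=q_{\Theta_0}\circ F$,
$$\begin{aligned}\widetilde H(y)-H_0(y)={}&(\widehat q_{\widehat\Theta}-q_{\widehat\Theta})(u)+\widehat\Lambda(\widetilde h-h_n)(u)+(\widehat\Lambda h_n-\Lambda_{\widehat\Theta}h_0)(u)\\&+(q_{\widehat\Theta}+\Lambda_{\widehat\Theta}h_0-q_{\Theta_0})(u)+[q_{\Theta_0}(u)-q_{\Theta_0}\{F(y)\}].\end{aligned}$$
The first and last terms are at most $c\Delta_n$ in absolute value. The second is $O_p(n^{-1/2})$ by (S10). The third is at most $c(\Delta_nJn^{-2/5}+n^{-2/3})$, by (S8) and the interpolation bound. The fourth is at most $cn^{-3/5}$, by (S4) for $q_\Theta$ and (S7).

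All these bounds are uniform in $y$. No constant in either part depends on $H_0$, on the ranks $K_g$, or on the particular $\Theta_0$. ∎

### S.6 | Proof of Theorem 3

Start from $H_0(y)=y$ and the parameter
$$\pi_g=\frac1{C_0},\qquad\mu_g\equiv\frac{g-(C_0+1)/2}{C_0},\qquad\Gamma_g=0,\qquad\sigma_g^2=1-\frac1{C_0}\sum_l\mu_l^2 .$$
It satisfies (A2)–(A4), and $\sigma_g^2\ge3/4$.

Divide $[0,1]$ into $M=\lceil n^{1/(2r+1)}\rceil$ equal cells. In cell $l$, place a function $b_l$ made of two disjoint rescaled copies of a fixed smooth bump, with opposite signs. Choose their heights, both of order $aM^{-r}$, so that $\int b_l\,dP=0$. This is possible by (A1).

For $\omega\in\{-1,1\}^M$, add $\sum_l\omega_lb_l$ to $\mu_1$, and subtract $\sum_l\int b_l^2\,dP$ from $\sigma_1^2$. The normalization is preserved. For small fixed $a$ and large $n$, all these models satisfy (A2)–(A4).

The Varshamov–Gilbert bound gives at least $2^{M/8}$ sign vectors with pairwise Hamming distances at least $M/8$. The corresponding models are at least $aM^{-r}/c$ apart in $d$. Even with the labels revealed, the Kullback–Leibler divergence between the $n$-sample laws of any two is at most $ca^2nM^{-2r}\le ca^2M$. For small $a$, this is a small fraction of the logarithm of the number of models. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the first assertion.

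For the second, keep the starting parameter and compare $H_0(y)=y$ with $H_0(y)=y+n^{-1/2}$. With the labels revealed, the divergence between the $n$-sample laws is at most $m$. The two transformations differ by $n^{-1/2}$ at the median of the first model. For large $n$, this point lies in the stated range under both models. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎
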